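# On the Integrability of Stochastic Zeroth Order Hessian Estimators over Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, the mean of a randomized finite-difference Hessian estimator is the Hessian of a smoothed objective. We ask when, over a Riemannian manifold and with an arbitrary retraction, the mean is the Hessian of any function at all. For the estimator of Wang (2022) and analytic data, this happens for every objective if and only if the curvature is constant and the retraction is orthographic. One step size forces this conclusion in dimension $n\ge3$, and two force it when $n=2$. With the exponential map, the manifold must be flat. When the curvature is not constant, every retraction leaves the mean at distance at least of order $\delta^2$ from all Hessians for some objective, where $\delta$ is the step size. We bound the constant from below by the Weyl tensor.

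## 1 Introduction

Zeroth order methods in Euclidean space rest on a useful fact: derivative estimators that are biased for the objective $f$ are unbiased for a smoothing of $f$. A Newton-type method that uses them therefore receives stochastic derivatives of one fixed function, even if $f$ is not differentiable. This paper determines when that remains true on a curved space.

Let $(\mathcal M,g)$ be an $n$-dimensional Riemannian manifold with a retraction $R$. We study
$$
\widehat{\mathrm H}f(p;v,w;\delta)=\frac{n^2}{\delta^2}f\big(R_p(\delta v+\delta w)\big)\,v\otimes w,\qquad T_\delta f(p)=\mathbb E\,\widehat{\mathrm H}f(p;v,w;\delta),\tag{1}
$$
where $v,w$ are independent uniform unit vectors in $T_p\mathcal M$. Wang (2022) introduced this estimator with $R=\mathrm{Exp}$. Its stabilized four-point version has the same mean.

Call (1) *exact* if, for every $f$, the tensor field $T_\delta f$ is the Hessian of some function. We assume nothing about how that function depends on $f$. For analytic $\mathcal M$ and $R$, any $n\ge3$, and any one admissible step size, we prove
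$$
\text{(1) is exact}\iff \mathcal M\text{ has constant curvature and }R\text{ is the orthographic retraction.}
$$
For $n=2$ the same holds with two step sizes. The results add to what is known in three ways.

1. On spheres and hyperbolic spaces, we obtain unbiased gradient and Hessian estimators for one explicit smoothing of any continuous function, from the same function values (Theorem 1).
2. No other geometry or retraction is exact (Theorem 2). In particular, the identity between $T_\delta f$ and the Hessian of the Greene–Wu smoothing, stated in Wang (2022, Lemma 1), holds only on flat manifolds. A different smoothing cannot repair it (Corollary 1), although the order $\delta^2$ of the bias is unaffected.
3. We give a curvature-dependent *lower* bound that holds for all retractions and all surrogate functions (Theorem 3). It also applies to the Stein-type estimator.

### Related Works

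Smoothing identities for gradient estimators appear in Flaxman et al. (2005) and Nesterov and Spokoiny (2017). Balasubramanian and Ghadimi (2022) and Feng and Wang (2022) treat Euclidean Hessians. On manifolds, Li et al. (2020) remark that the Gaussian smoothing interpretation is lost once a retraction is inserted, and they bound the bias directly. Wang et al. (2021) and Ma and Huang (2026) give error bounds for gradient estimators. Wang and Shi (2026, Chapter 4) discuss a first order smoothing identity on homogeneous manifolds. To our knowledge, the manifolds and retractions with an exact Hessian estimator have not been determined before.

The closest geometric result is due to F.-Y. Wang (2017), who characterizes constant curvature by commutation formulas between the Hessian and the heat semigroup. There the smoothing is prescribed, whereas here both the smoothing and the retraction are unknown. Comparing Euclidean and Riemannian Laplacians in normal coordinates, as we do in Section 5, follows Gray and Willmore (1982).

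Exact derivative formulas are available on general manifolds if the weights may depend on curvature (Elworthy and Li, 1994). Our question concerns the weights $v\otimes w$, which need only the inner product at $p$. The orthographic retraction is classical; see Absil and Malick (2012).

## 2 Preliminaries and Conventions

- $\mathcal M$ is smooth, connected and complete, and $n\ge2$. A *ball* is an open geodesic ball whose radius is below the injectivity radius at its center. We identify vectors with covectors, and $\|\cdot\|$ is the operator norm. The Euclidean derivative and Laplacian in a tangent space are $D$ and $\Delta_0$.

- A *retraction* is a smooth map $R$ from a neighborhood of the zero section of $T\mathcal M$ to $\mathcal M$, with $R_p(0)=p$ and $dR_p(0)=I$.

- **(Admissible step size.)** We call $\delta$ admissible on a ball $U$ if, for $p\in U$ and $0<|x|\le2\delta$, the point $R_p(x)$ is defined and differs from $p$. For $\mathrm{Exp}$, the condition $\delta\le\mathrm{inj}(p)/2$ of Wang (2022) suffices.

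- **(Exactness.)** A tensor field is *a Hessian on* an open set $\Omega$ if it equals $\operatorname{Hess}h$ for some $h\in C^2(\Omega)$. The estimator is *exact on $U$* if $T_\delta f$ is a Hessian on $U$ for every smooth $f$.

- **(Orthographic retraction.)** In constant curvature $\kappa$, let $s''=-\kappa s$, $s(0)=0$ and $s'(0)=1$, so that $s'^2=1-\kappa s^2$. For unit vectors $\omega$, and $r$ below the first zero of $s'$, set
$$\mathrm{Ort}_p\big(s(r)\omega\big)=\mathrm{Exp}_p(r\omega).$$
This defines $\mathrm{Ort}_p(x)$ for $\kappa|x|^2<1$. It equals $x+\sqrt{1-|x|^2}\,p$ on the unit sphere and $x+\sqrt{1+|x|^2}\,p$ on the hyperboloid.

- The curvature tensor is signed so that $\mathrm{Rm}(\xi,u,u,\xi)$ is the sectional curvature of an orthonormal pair, and $\mathrm{Rm}_u=\mathrm{Rm}(\cdot,u,u,\cdot)$. With $d^\nabla A(X,Y,Z)=(\nabla_XA)(Y,Z)-(\nabla_YA)(X,Z)$, the Ricci identity reads
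$$d^\nabla\operatorname{Hess}h\,(X,Y,Z)=\mathrm{Rm}(X,Y,\nabla h,Z).\tag{2}$$

- In normal coordinates $x=r\omega$, put $P=I-\omega\otimes\omega$ and $\theta=\sqrt{\det g}$. We use the standard expansions (e.g., Gray, 1973), the last written in a radially parallel frame:
$$
\begin{aligned}
g^{-1}&=I+\tfrac13\mathrm{Rm}_x+\tfrac16(\nabla_x\mathrm{Rm})_x+O(r^4),\\
\theta&=1-\tfrac16\mathrm{Ric}(x,x)-\tfrac1{12}(\nabla_x\mathrm{Ric})(x,x)+O(r^4),\\
\operatorname{Hess}r&=\tfrac1rP-\tfrac r3\mathrm{Rm}_\omega-\tfrac{r^2}4(\nabla_\omega\mathrm{Rm})_\omega+O(r^3).
\end{aligned}\tag{3}
$$

Let $\rho(x)=\varrho(|x|)$ be the density of the sum of two independent uniform vectors in the Euclidean ball of radius $\delta$. The identity in the next lemma is the Euclidean part of Wang (2022, Lemma 1).

**Lemma 1.** *We have $\rho\in W^{2,1}(\mathbb R^n)$, and $\varrho'$ is a negative constant times*
$$\phi(t)=\big(1-t^2/4\delta^2\big)_+^{(n-1)/2}.$$
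*For every bounded Borel function $F$,*
$$\frac{n^2}{\delta^2}\mathbb E\big[F(\delta v+\delta w)\,v\otimes w\big]=\int F\,D^2\rho\,dx.\tag{4}$$

*Proof.* The value $\varrho(t)$ is proportional to the volume of the intersection of two balls whose centers are at distance $t$. That volume is proportional to $\int_{t/2}^\delta(\delta^2-h^2)^{(n-1)/2}dh$, which gives $\varrho'$. Thus $D\rho$ is bounded and continuous off the origin, and $D^2\rho$ is integrable because $n\ge2$. By the divergence theorem, the gradient of the uniform density on the ball is the measure $F\mapsto-\frac n\delta\mathbb E[F(\delta v)v]$. Convolving two copies gives (4). ∎

**Lemma 2.** *(a) On a connected open set $\Omega$, a locally uniform limit of Hessians is a Hessian.*

*(b) On a ball $U$, every bounded Hessian $A$ has a potential $h$ with $\sup|dh|\le C_U\sup\|A\|$. If $A$ is smooth, then $\sup|d^\nabla A|\le C'_U\sup\|A\|$.*

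*Proof.* Fix $o\in\Omega$ and let $\mathcal N=\{da(o):\operatorname{Hess}a=0\text{ on }\Omega\}$. We may normalize potentials by $h(o)=0$ and $dh(o)\perp\mathcal N$. By integration along paths, normalized functions $h_j$ converge in $C^2_{\rm loc}$ whenever $dh_j(o)$ converges and $\operatorname{Hess}h_j$ converges locally uniformly.

It is therefore impossible that $|dh_j(o)|=1$ while $\operatorname{Hess}h_j\to0$ locally uniformly, since a subsequence would produce a unit vector in $\mathcal N\cap\mathcal N^\perp$. In (a), rescaling shows that $dh_j(o)$ is bounded, so a subsequence converges. In (b), take $o$ to be the center. Rescaling gives $|dh(o)|\le C\sup\|A\|$. Now integrate along radial geodesics and use (2). ∎

On an analytic manifold it suffices to test exactness on analytic $f$. Such functions are dense for locally uniform convergence, by the Grauert–Morrey embedding theorem and the Weierstrass theorem, so Lemma 2(a) applies.

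## 3 Exact Estimation in Constant Curvature

Suppose that $\mathcal M$ has constant curvature $\kappa$ and $4\kappa\delta^2<1$. Define
$$
S_\delta f(p)=\int_{|x|\le2\delta}f(\mathrm{Ort}_p(x))\,\rho_\kappa(x)\,dx,\qquad
\rho_\kappa(x)=\frac1{\sqrt{1-\kappa|x|^2}}\int_{|x|}^{2\delta}\frac{-\varrho'(t)\,dt}{\sqrt{1-\kappa t^2}}.
$$
The ratio $\rho_\kappa/\rho$ lies between $1$ and $(1-4\kappa\delta^2)^{-1}$. Hence $S_\delta f$ is a local average of $f$ times a constant in that range, in every dimension.

**Theorem 1.** *Let $R=\mathrm{Ort}$. For every continuous $f$, the function $S_\delta f$ is $C^2$, and*
$$
\operatorname{Hess}S_\delta f(p)=\mathbb E\,\widehat{\mathrm H}f(p;v,w;\delta),
$$
$$
\nabla S_\delta f(p)=\mathbb E\left[\frac{n^2\,|v-w|^2\,f(\mathrm{Ort}_p(\delta v+\delta w))}{4(n-1)\,\delta\sqrt{1-\kappa\delta^2|v+w|^2}}\,(v+w)\right].
$$

*Proof.* All the operations commute with passing to the universal cover, so assume $\mathcal M$ is simply connected. Write $q=\mathrm{Exp}_p(r\omega)=\mathrm{Ort}_p(x)$, where $x=s(r)\omega$. Polar coordinates give $dx=s'(r)\,dq$. Consequently
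$$S_\delta f(p)=\int\psi(d(p,q))f(q)\,dq,\qquad \psi'(r)=\varrho'(s(r)),$$
where $\psi$ is extended by zero beyond $s^{-1}(2\delta)$.

Differentiate the kernel in $p$. We have $\nabla_pr=-\omega$ and $\operatorname{Hess}_pr=(s'/s)P$, so $\nabla_p\psi=-D\rho(x)$ and
$$
\operatorname{Hess}_p\psi=s'\Big[\varrho''(s)\,\omega\otimes\omega+\frac{\varrho'(s)}sP\Big]=s'(r)\,D^2\rho(x).\tag{5}
$$
The factor $s'(r)$ is exactly the Jacobian. The kernel is in $W^{2,1}$, so, as distributions,
$$
\operatorname{Hess}S_\delta f=\int f(\mathrm{Ort}_p(x))\,D^2\rho\,dx,\qquad 
\nabla S_\delta f=-\int\frac{f(\mathrm{Ort}_p(x))}{\sqrt{1-\kappa|x|^2}}\,D\rho\,dx.
$$
Both right sides are continuous in $p$, so $S_\delta f\in C^2$. Equation (4) gives the first claim.

For the second, note that $D\rho(x)=\frac x{n-1}\operatorname{tr}(PD^2\rho)$. At $x=\delta(v+w)$ we have $Pv=-Pw=(v-w)/2$, so $\operatorname{tr}(P\,v\otimes w)=-|v-w|^2/4$. Apply (4) again. ∎

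### 3.1 Example: the $n$-sphere

First take $R=\mathrm{Exp}$ on the unit sphere, with $2\delta\le\pi$. Let $f$ be a linear coordinate function, so that $\operatorname{Hess}f=-fg$. The even part of $f(\mathrm{Exp}_p(x))$ is $f(p)\cos|x|$. With $x\sim\rho$, the smoothing $\tilde f^\delta(p)=\mathbb Ef(\mathrm{Exp}_p(x))$ of Wang (2022) satisfies
$$
\operatorname{Hess}\tilde f^\delta=-\mathbb E[\cos|x|]\,fg,\qquad\text{whereas}\qquad
T_\delta f=-\frac1n\mathbb E\Big[\cos|x|+(n-1)\frac{\sin|x|}{|x|}\Big]fg .
$$
These differ, because $\sin r>r\cos r$ on $(0,\pi]$. The reason is that (4) differentiates within one tangent space, while $\operatorname{Hess}\tilde f^\delta$ also moves the base point.

Now take $R=\mathrm{Ort}$ and $f(y)=y^\top Ay$. The even part of $f(\mathrm{Ort}_p(x))$ is the quadratic polynomial $x^\top Ax+(1-|x|^2)p^\top Ap$. Hence $T_\delta f=\operatorname{Hess}f$ for every $\delta<1/2$. Quadratic forms, including the example $y_i^2$ of Wang (2022), are estimated with no bias at all.

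The map used for manifold (II) in that paper's experiments, listed there as an exponential map, is the orthographic retraction of the sphere.

## 4 Rigidity

Throughout this section, $\delta$ is admissible and (1) is exact on a ball $U$. Since $\phi(0)\ne0$, the density $\rho$ has a conical singularity at the origin. We read the curvature from this singularity, which is why $\delta$ need not tend to zero.

Fix $q\in U$. By admissibility, compactness and the inverse function theorem, there is a small ball $U'$ centered at $q$ with the following property. For $p,q'\in U'$, the equation $R_p(x)=q'$ has exactly one solution $x=L(p,q')$ with $|x|\le2\delta$, and this solution is smooth and satisfies $|L|<\delta$. Let $J=|\det d_{q'}L|$.

Set $q'=q$, and regard $L$, $J$, $t=|L|$ and $\nu=-L/t$ as functions of $p$. Define
$$
K=\lambda\,(g-\nu\otimes\nu)+\mu\,\nu\otimes\nu,\qquad\lambda=J\phi(t)/t,\qquad\mu=J\phi'(t).
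$$

**Lemma 3.** *There is a smooth function $\Psi$ on $U'\setminus\{q\}$ with $\operatorname{Hess}\Psi=K$.*

*Proof.* For $f$ supported in $U'$ and $p\in U'$, equation (4) gives
$$T_\delta f(p)=\int f(q')\,J(p,q')\,D^2\rho(L(p,q'))\,dq'.$$
Let $f$ run through an approximate identity at $q$. Then $T_\delta f$ converges locally uniformly on $U'\setminus\{q\}$ to a nonzero constant multiple of $K$. Apply Lemma 2(a). The potential is smooth because $K$ is. ∎

Write $p=\mathrm{Exp}_q(y)$ with $y=r\omega$, and express tensors in a radially parallel frame. In this section, $O(r^k)$ means $r^k$ times a function smooth in $(r,\omega)$ up to $r=0$. Differentiation thus lowers the exponent by at most one. The radial, mixed and tangential blocks of $K$ are
$$
\begin{aligned}
\partial_r^2\Psi=K(\omega,\omega)&=\mu+(\lambda-\mu)|P\nu|^2,\\
PK\omega&=(\mu-\lambda)\langle\nu,\omega\rangle P\nu,\\
PKP&=\lambda P+(\mu-\lambda)\,P\nu\otimes P\nu .
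\end{aligned}\tag{6}
$$
Put $\Lambda_p=R_p^{-1}\circ\mathrm{Exp}_p$. Since $\mathrm{Exp}_p^{-1}(q)=-y$, we have
$$L=\Lambda_p(-y),\qquad J=\det D\Lambda_p(-y)\,/\,\theta_p(-y).\tag{7}$$

The next lemma shows that $K$ detects every Taylor coefficient of the retraction.

**Lemma 4.** *Let $R^0$ be another retraction, not necessarily exact, and define $\Lambda^0,K^0$ from it in the same way. Suppose that for all $p$ near $q$,*
$$\Lambda_p(z)-\Lambda_p^0(z)=Q_p(z)+O(|z|^{m+1}),$$
*where $Q_p$ is a homogeneous polynomial of degree $m\ge2$. Then $(K-K^0)(\omega,\omega)=O(r^{m-1})$. If the whole tensor $K-K^0$ is $O(r^{m-1})$, then $Q_q=0$.*

*Proof.* Write $Q_q(-\omega)=-(\alpha\omega+V)$ with $V\perp\omega$, and let $\beta=(\operatorname{div}Q_q)(-\omega)$. By (7),
$$t-t^0=r^m\alpha+O(r^{m+1}),\quad \nu-\nu^0=r^{m-1}V+O(r^m),\quad J-J^0=r^{m-1}\beta+O(r^m).$$
Since $\phi$ is even and $\phi(0)=1$,
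$$K-K^0=r^{m-2}\big[(\beta-\alpha)P-\omega\otimes V-V\otimes\omega\big]+O(r^{m-1}).$$
The bracket has no radial block, which proves the first claim.

If the bracket vanishes, then $V=0$ and $\beta=\alpha$. The first condition says that $Q_q(z)=a(z)z$, with $a$ homogeneous of degree $m-1$ and $a(-\omega)=\alpha$. Euler's identity gives $\beta=(n+m-1)\alpha$. Hence $\alpha=0$. ∎

**Lemma 5.** *At each $q\in U$, all sectional curvatures have a common value $\kappa(q)$. Moreover $t=r+O(r^3)$, and up to an additive constant*
$$\Psi=\int_0^r\phi+\ell(y)+O(r^5),\tag{8}$$
*where $\ell$ is linear and $\kappa(q)\ell=0$.*

*Proof.* Initially we know that $t=r+O(r^2)$, $J=1+O(r)$ and $\nu=\omega+O(r)$. Thus $K=P/r+O(1)$, and (6) gives $\partial_r^2\Psi=O(r)$. Integrating twice from a fixed radius yields
$$\Psi=a_0(\omega)+ra_1(\omega)+O(r^3).$$
Compare the terms of orders $r^{-2}$ and $r^{-1}$ in $\operatorname{Hess}\Psi=K$. They give $D^2a_0=0$ and $D^2(ra_1)=P/r=D^2r$ on the connected set $\mathbb R^n\setminus\{0\}$. So $a_0$ is a constant, which we discard, and $ra_1=r+\ell(y)$ with $\ell$ linear.

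The tensor $\operatorname{Hess}\ell$ is smooth and vanishes at $q$. By (3), therefore, $K=P/r+O(r)$. The kernel $K^0$ of the exponential map has this form too. Lemma 4 with $m=2$ shows that $\Lambda_q$ has no quadratic term, and this holds at every $q\in U$.

By (3) and (7), it follows that
$$L=-y+(\text{cubic in }y)+O(r^4),\qquad J=1+(\text{quadratic in }y)+O(r^3).$$
In particular $t=r+O(r^3)$ and $P\nu=O(r^2)$. As $K$ is $J$ times an even function of $L$, we also get
$$K=P/r+rK_1(\omega)+O(r^2),\qquad K_1(-\omega)=K_1(\omega).$$
Now (6) gives $\partial_r^2\Psi=\phi'(r)+O(r^3)$, which proves (8). Taking the Hessian of (8),
$$K=\phi'(r)\,\omega\otimes\omega+\phi(r)\operatorname{Hess}r+\operatorname{Hess}\ell+O(r^3).\tag{9}$$

Consider the coefficient of $r$ in (9). The term $\operatorname{Hess}\ell$ contributes $(\nabla_\omega\operatorname{Hess}\ell)(q)$, which is odd in $\omega$. All other contributions are even. Hence $\nabla\operatorname{Hess}\ell=0$ at $q$, and (2) gives $\mathrm{Rm}(\cdot,\cdot,\nabla\ell,\cdot)=0$ there.

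By (6), $PKP=\lambda P+O(r^3)$. Comparing with (9) and (3) shows that $\mathrm{Rm}_\omega$ is a multiple of $P$ for every $\omega$. All planes through a given vector thus have the same curvature. Any two vectors lie in a common plane, so this curvature is a single number $\kappa(q)$. The relation for $\ell$ becomes $\kappa(q)\ell=0$. ∎

For $n\ge3$, Schur's lemma now makes $\kappa$ constant. For surfaces we compare two step sizes.

**Lemma 6.** *Let $n=2$, and let (1) be exact on $U$ for two admissible step sizes $\delta_1\ne\delta_2$. Then $\kappa$ is constant on $U$.*

*Proof.* It suffices to prove $d\kappa(q)=0$ whenever $\kappa(q)\ne0$, since $\kappa^2$ is then constant. At such a point, $\ell=0$ for both step sizes. The mixed block of (9) is then $O(r^3)$, so (6) gives $P\nu=O(r^4)$.

Put $\chi=\Psi_1-\Psi_2$ and $\zeta=\phi_1-\phi_2$. The function $\zeta$ is even, and $\zeta(t)=at^2+O(t^4)$ with $a\ne0$. The quantities $J,t,\nu$ do not depend on the step size, so
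$$\operatorname{Hess}\chi=J\Big[\frac{\zeta(t)}t(g-\nu\otimes\nu)+\zeta'(t)\,\nu\otimes\nu\Big].$$
The mixed block of this tensor is $O(r^5)$, and it equals $\partial_r(P\nabla\chi)$. By (8), $\nabla\chi\to0$ at $q$. Therefore $P\nabla\chi=O(r^6)$, and $\chi=\chi_0(r)+O(r^7)$ for a radial function $\chi_0$.

The two diagonal blocks now read
$$\chi_0''=J\zeta'(t)+O(r^5),\qquad\chi_0'\,\Delta r=J\zeta(t)/t+O(r^5).$$
The ratio $\zeta(t)/(t\zeta'(t))$ is a smooth function of $t^2=r^2+O(r^4)$. Dividing the two equations gives
$$\frac{\chi_0'}{r\chi_0''}\cdot r\Delta r=\frac{\zeta(r)}{r\zeta'(r)}+O(r^4).$$
The first factor is radial and tends to $1/2$. So $r\Delta r$ is independent of $\omega$ up to $O(r^4)$. But (3) gives
$$r\Delta r=1-\tfrac13\kappa(q)r^2-\tfrac14d\kappa(\omega)r^3+O(r^4).$$
Thus $d\kappa(\omega)$ is independent of $\omega$. Being linear in $\omega$, it vanishes. ∎

These lemmas yield the converse of Theorem 1.

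**Theorem 2.** *Suppose (1) is exact on a ball $U$ for one admissible step size $\delta$ if $n\ge3$, or for two if $n=2$. Then $U$ has constant curvature $\kappa$, and $R_p$ and $\mathrm{Ort}_p$ have the same Taylor series at $0$ for every $p\in U$.*

*If $\mathcal M$ and $R$ are analytic, then $\mathcal M$ has constant curvature, $4\kappa\delta^2<1$, and $R_p(x)=\mathrm{Ort}_p(x)$ for all $p\in U$ and $|x|\le2\delta$.*

*Proof.* The curvature is constant by Lemma 5, together with Schur's lemma or Lemma 6. Take $R^0=\mathrm{Ort}$ and fix $q\in U$. The local computation (5) shows that
$$K^0=\operatorname{Hess}\Psi^0,\qquad\Psi^0=\int_0^r\phi(s(u))\,du=r+O(r^3).$$
If $\kappa\neq0$, then $\ell=0$ in (8). If $\kappa=0$, then $\operatorname{Hess}\ell=0$, and we subtract $\ell$ from $\Psi$. In both cases $\Psi-\Psi^0=O(r^3)$.

Suppose that $\Lambda_p-\Lambda_p^0$ vanishes to order at least $m$ at $0$ for all $p\in U$. This is true for $m=2$. Lemma 4 gives $\partial_r^2(\Psi-\Psi^0)=O(r^{m-1})$. Integrating twice from $r=0$ gives $\Psi-\Psi^0=O(r^{m+1})$, and hence $K-K^0=O(r^{m-1})$. By Lemma 4 again, the term of degree $m$ vanishes at $q$. Since $q$ was arbitrary, induction on $m$ proves that the Taylor series agree.

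The last statement follows by analytic continuation. The radial derivative of $\mathrm{Ort}_p$ has length $(1-\kappa|x|^2)^{-1/2}$, while $R_p$ is smooth on $|x|\le2\delta$. This forces $4\kappa\delta^2<1$. ∎

**Corollary 1.** *Let $\mathcal M$ be analytic with $n\ge2$, let $R=\mathrm{Exp}$, and let $\delta$ be admissible on a ball $U$. Then (1) is exact on $U$ if and only if $\mathcal M$ is flat.*

*Proof.* If $\mathcal M$ is flat, apply Theorem 1. Conversely, for $R=\mathrm{Exp}$ we have $t=r$, $\nu=\omega$ and $J=1+\frac{n-1}6\kappa(q)r^2+O(r^3)$. The tangential block of (9) gives $\frac{n-1}6\kappa(q)=-\frac13\kappa(q)$. So $U$ is flat, and by analyticity so is $\mathcal M$. ∎

## 5 Distance from the Space of Hessians

We now measure the failure of exactness. On a ball $U$, let
$$\operatorname{dist}(A)=\inf_{h\in C^2(U)}\ \sup_U\|A-\operatorname{Hess}h\|.$$
By Lemma 2(a), this seminorm vanishes only on Hessians. The *defect* of a retraction is
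$$
\mathcal D_U(R)=\sup\Big\{\liminf_{\delta\to0}\delta^{-2}\operatorname{dist}(T_\delta f):\ f\in C_c^\infty(U),\ \sup\|\operatorname{Hess}f\|\le1\Big\}.
$$

Set $A_0f(p)=D^2(f\circ R_p)(0)$ and $A_1f(p)=D^2\Delta_0(f\circ R_p)(0)$. The density $\rho$ is even and has covariance $\frac{2\delta^2}{n+2}I$. Integrating (4) by parts and applying Taylor's theorem gives, uniformly on $U$,
$$T_\delta f=A_0f+\frac{\delta^2}{n+2}A_1f+O(\delta^4).\tag{10}$$
Expand the retraction with symmetric multilinear coefficients:
$$\mathrm{Exp}_p^{-1}R_p(x)=x+\tfrac12B(x,x)+C(x,x,x)+O(|x|^4).$$
Then $A_0f=\operatorname{Hess}f+df\circ B$. Write $C(\xi;a,b,c)=\langle\xi,C(a,b,c)\rangle$ and $\tau(\xi,u)=\sum_iC(\xi;u,e_i,e_i)$, where $(e_i)$ is an orthonormal basis.

**Lemma 7.** *Let $\mathcal E$ be a linear differential operator of order at most $m\le2$ with smooth coefficients, from functions to symmetric 2-tensors. Suppose $\mathcal Ef$ is a Hessian on $U$ for every $f\in C_c^\infty(U)$. Then $\mathcal Ef=\operatorname{Hess}(cf)$ for a smooth function $c$, and $c=0$ if $m<2$.*

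*Proof.* Let $\sigma$ be the symbol of degree $m$. Apply Lemma 2(b) to the real and imaginary parts of $\mathcal E(\eta e^{ik\varphi})$, where $\eta$ is a cutoff and $k\to\infty$. This tensor is $O(k^m)$, so the term of order $k^{m+1}$ in its $d^\nabla$ must vanish. That is,
$$\xi_a\sigma_{bc}(\xi)=\xi_b\sigma_{ac}(\xi)$$
for all covectors $\xi$. By symmetry of $\sigma$, it follows that $\xi_1^2\,\sigma(\xi)=\sigma_{11}(\xi)\,\xi\otimes\xi$. The $(2,2)$ entry shows that $\xi_1^2$ divides $\sigma_{11}$. Hence $\sigma=c\,\xi\otimes\xi$, with $c=0$ if $m<2$. Subtract $\operatorname{Hess}(c\,\cdot)$ and repeat at the lower orders. ∎

**Lemma 8.** *If $B=0$ on $U$, then $\mathcal E=A_1-\operatorname{Hess}\Delta$ has order at most two, and its symbol is*
$$
\sigma(\xi)(u,u)=12\,C(\xi;\xi,u,u)-\tfrac23\mathrm{Rm}(\xi,u,u,\xi)+\langle\xi,u\rangle\big(12\tau+\tfrac43\mathrm{Ric}\big)(\xi,u).\tag{11}
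$$

*Proof.* Suppose $df(p)=0$. Let $H=\operatorname{Hess}f(p)$, and let $F_4$ be the quartic part of $f\circ\mathrm{Exp}_p$. The quartic part of $f\circ R_p$ is $F_4+H(x,C(x,x,x))$. By (3), the quadratic part of $(\Delta f)\circ\mathrm{Exp}_p$ is
$$\Delta_0F_4+\tfrac13\operatorname{tr}(H\,\mathrm{Rm}_x)-\tfrac23\mathrm{Ric}(x,Hx).$$
The terms in $F_4$ cancel, so $\mathcal Ef(p)$ depends only on $H$. For $H=\xi\otimes\xi$, we have
$$\Delta_0\big[\langle\xi,x\rangle\,C(\xi;x,x,x)\big]=6C(\xi;\xi,x,x)+6\langle\xi,x\rangle\tau(\xi,x).$$
Taking $D^2$ gives (11). ∎

Let $W$ denote the Weyl tensor. In the next theorem, $(\xi,u)$ is an orthonormal pair, uniformly distributed when it appears under $\mathbb E$.

**Theorem 3.** *(a) If the sectional curvature is not constant on $U$, then $\mathcal D_U(R)>0$ for every retraction $R$.*

*(b) If $n\ge4$, every retraction satisfies*
$$\mathcal D_U(R)\ \ge\ \frac2{3(n+2)}\sup_U\big(\mathbb E\,W(\xi,u,u,\xi)^2\big)^{1/2}.$$

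*(c) If $n\ge4$ and $\mathrm{Ric}=(n-1)\kappa g$, then $R_p(x)=\mathrm{Exp}_p(x+\kappa|x|^2x/6)$ satisfies*
$$\mathcal D_U(R)\le\tfrac23\sup|W(\xi,u,u,\xi)|.$$
*Thus (b) is sharp on Einstein manifolds up to a factor depending only on $n$.*

*Proof.* If $B\not\equiv0$ on $U$, Lemma 7 gives an $f$ for which $A_0f$ is not a Hessian, and then $\mathcal D_U(R)=\infty$. So assume $B=0$. By (10),
$$\lim_{\delta\to0}\delta^{-2}\operatorname{dist}(T_\delta f)=\frac{\operatorname{dist}(\mathcal Ef)}{n+2}.\tag{12}$$

(a) Suppose $\mathcal D_U(R)=0$. Lemma 7 gives $\mathcal E=\operatorname{Hess}(c\,\cdot)$. Put $N=cg-12\tau-\frac43\mathrm{Ric}$. Then (11) becomes
$$12\,C(\xi;\xi,u,u)=\tfrac23\mathrm{Rm}(\xi,u,u,\xi)+\langle\xi,u\rangle N(\xi,u)\tag{13}$$
for all vectors $\xi,u$. Tracing in $u$ and eliminating $\tau$ gives $N(\xi,\xi)=\frac c2|\xi|^2-\mathrm{Ric}(\xi,\xi)$.

Polarize each term of (13) to a form $b(\xi,\xi';u,u')$ that is symmetric in each pair. For an orthonormal pair, evaluate
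$$b(\xi,\xi;u,u)+b(u,u;\xi,\xi)-2b(\xi,u;\xi,u).$$
The left side of (13) gives $0$, because $C$ is symmetric in its last three arguments. The right side gives $2\sec(\xi,u)-\frac12[N(\xi,\xi)+N(u,u)]$. Hence
$$4\sec(\xi,u)=c-\mathrm{Ric}(\xi,\xi)-\mathrm{Ric}(u,u).$$
Summing over an orthonormal basis of $\xi^\perp$ gives $(n+2)\mathrm{Ric}(\xi,\xi)=(n-1)c-\mathrm{Scal}$. So all sectional curvatures at a point equal one number $\kappa$, and $c=2(n+1)\kappa$.

Finally, $\operatorname{Hess}c=\mathcal E1=0$. Thus $d\kappa$ is parallel, and (2) gives $\kappa\,d\kappa=0$. Therefore $\kappa$ is constant.

(b) We first show that for every $p\in U$ and every orthonormal pair at $p$,
$$(n+2)\,\mathcal D_U(R)\ge|\sigma(\xi)(u,u)|.\tag{14}$$
Assume the left side is finite. Take normal coordinates $y$ at $p$ with $\partial_1=\xi$ and $\partial_2=u$. Let $0\le\eta\le1$ be a cutoff equal to $1$ near $p$ and supported where $|dy_1|^2\le1+\varepsilon$. Put $f_k=k^{-2}\eta\cos(ky_1)$. Then
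$$\|\operatorname{Hess}f_k\|\le1+\varepsilon+O(1/k),\qquad\mathcal Ef_k=-\eta\cos(ky_1)\,\sigma(dy_1)+O(1/k).$$
Fix $a>(1+\varepsilon)(n+2)\mathcal D_U(R)$. By (12), for large $k$ there is an $h_k$ with $\|\mathcal Ef_k-\operatorname{Hess}h_k\|\le a$ on $U$. By Lemma 2(b), we may take the $h_k$ bounded in $C^2$ near $p$.

For small fixed $l$, consider the segments $\gamma_b=\{(b,y_2,0,\dots,0):0\le y_2\le l\}$. The integral
$$\int_{\gamma_b}\operatorname{Hess}h_k(\partial_2,\partial_2)\,dy_2=\big[\partial_2h_k\big]_{y_2=0}^{l}-\int_{\gamma_b}\Gamma_{22}^j\,\partial_jh_k\,dy_2$$
is Lipschitz in $b$, uniformly in $k$. Its values at $b=0$ and $b=\pi/k$ therefore differ by $o(1)$. The corresponding integrals of $\mathcal Ef_k$ tend to $-I$ and $I$, where $I=\int_{\gamma_0}\sigma(dy_1)(\partial_2,\partial_2)\,dy_2$. Since $|\partial_2|=1$ on $\gamma_0$, we obtain $|I|\le al$. Dividing by $l$ and letting $l\to0$ gives $|\sigma(\xi)(u,u)|\le a$. As $\varepsilon$ and $a$ were arbitrary, (14) follows.

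Let $A$ be the Schouten tensor. On orthonormal pairs, (11) reads
$$\sigma(\xi)(u,u)=-\tfrac23W(\xi,u,u,\xi)+\Big[12\,C(\xi;\xi,u,u)-\tfrac23A(\xi,\xi)-\tfrac23A(u,u)\Big].$$
The two summands are orthogonal under $\mathbb E$. Indeed, the moments of $(\xi,u)$ are $O(n)$-invariant tensors, and hence are combinations of products of Kronecker deltas. The expected product is thus a combination of complete contractions of $W\otimes C$ and $W\otimes A$. Each contraction either takes a trace of $W$, or pairs two antisymmetric slots of $W$ with two symmetric slots of $C$. All of them vanish.

Hence $\mathbb E[\sigma(\xi)(u,u)^2]\ge\frac49\mathbb E\,W(\xi,u,u,\xi)^2$, and (14) gives the claim.

(c) For this retraction, (11) reduces to $2(n+1)\kappa\langle\xi,u\rangle^2-\frac23W(\xi,u,u,\xi)$. Let $f$ be linear in normal coordinates at $p$. Then $f\circ R_p$ is cubic, so $A_1f(p)=0$. By (3), the quadratic part of $\Delta f=\theta^{-1}\partial_i(\theta g^{ij}\partial_jf)$ involves only $\nabla\mathrm{Ric}$ and the divergence of $\mathrm{Rm}$. Both vanish on an Einstein manifold, by the second Bianchi identity. So $\mathcal Ef(p)=0$, and also $\mathcal E1=0$. Consequently, for every $f$,
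$$\mathcal Ef(u,u)=2(n+1)\kappa\operatorname{Hess}f(u,u)-\tfrac23\operatorname{tr}\big(\operatorname{Hess}f\cdot W(\cdot,u,u,\cdot)\big).$$
The first term is a Hessian. If $\|\operatorname{Hess}f\|\le1$, diagonalizing $\operatorname{Hess}f$ bounds the second by $\frac23n\sup|W(\xi,u,u,\xi)|$. Apply (12). ∎

### 5.1 Existing Methods

The frame estimator of Feng and Wang (2022), when applied to $f\circ R_p$, has mean $T_\delta f$. All three theorems therefore apply to it.

For a globally defined retraction, the Stein-type estimator of Li et al. (2020) has mean
$$\delta^{-2}\,\mathbb E\big[f(R_p(\delta z))(z\otimes z-I)\big],\qquad z\sim\mathcal N(0,I).$$
For $f\in C_c^\infty$, the region where $\delta z$ lies outside a fixed neighborhood of $0$ contributes an exponentially small amount. Stein's identity then gives (10) with $1/2$ in place of $1/(n+2)$. Theorem 3 thus holds for this estimator, with its bounds multiplied by $(n+2)/2$.

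In particular, no retraction makes these estimators exact for all small $\delta$ on any of the following spaces:

- $\mathbb{CP}^m$ for $m\ge2$;
- $SO(m)$ for $m\ge4$;
- positive definite $m\times m$ matrices with the affine-invariant metric, for $m\ge2$.

## 6 Conclusion

The Euclidean interpretation of the estimator (1) as the Hessian of a smoothing survives exactly in constant curvature, and there it requires the orthographic retraction. In every other geometry the discrepancy is at least of order $\delta^2$, and no choice of retraction removes the part due to the Weyl tensor.

We leave two refinements open. We do not know whether one step size suffices on surfaces for an arbitrary retraction. For smooth retractions that are not analytic, Theorem 2 identifies only the Taylor series along the zero section.
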